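# Why Does Value Diversity Cost Samples? A Sharp Logarithmic Law for Scalar Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Im and Li modeled $K$ human values as pairs of Gaussian clusters and proposed, on the basis of an upper bound, that direct preference optimization (DPO) needs $\Theta(\log K)$ samples per value. We ask what could force such a logarithm on every architecture and optimizer, and show that the scalar form of the reward does. Let $m_i$ be the number of values that use the rarer of the two responses of value $i$. For every pattern of shared responses, we determine the optimal error of a learned reward from the numbers $m_i$, up to a vanishing term. DPO over unrestricted policies attains this error when run on clusters fitted to the data. If each response serves $m$ values, the dimension is $d$, and the noise level $v$ satisfies $dv^4\ge1$, the error falls from $1/2$ to $0$ at
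$$Q^*=\frac{dv^4\log m}{1-2v^2\log m}$$
samples per cluster. A model that judges pairs of responses needs only $O(dv^4)$. This gap arises even though an almost perfect scalar reward exists. We also determine the optimal error on the worst-served value, which DPO can miss.

## 1 Introduction

"*…human goals are many, not all of them commensurable, and in perpetual rivalry with one another.*"
— Isaiah Berlin

A language model that serves many people has to learn many values. The usual alignment methods express all of them through one number per response. Reinforcement learning from human feedback fits this number explicitly, and DPO [2] reads it from the policy. In both cases, the model orders the responses to a prompt without knowing which two will be compared.

Im and Li [1] introduced a model for studying the cost of value diversity. Each value has a direction in embedding space and a pair of responses. For last-layer DPO with $K$ values and $Q$ samples per cluster, they bound the error by $2KQ^2e^{-Q/45}$ and interpret this as a scaling law $Q=\Theta(\log K)$. They prove no lower bound. Their hypotheses also make the noise shrink with $Q$ and allow each response to serve at most four values.

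Later work bounds the loss of scalar rewards from below when population preferences contain cycles [3, 4]. These bounds concern approximation error, and give no sample requirement when a good reward exists. This leaves the question: ***if one scalar reward can represent all the values, does having to output a scalar reward make them harder to learn?***

We show that it does, by a logarithmic factor. A learner with limited data is unsure which value a prompt concerns. Its best guesses for the different values form cycles, and a reward cannot follow all of them. Our contributions are as follows:

1. We determine the optimal error over all reward learners, for every pattern of shared responses, and show that a smoothed form of DPO attains it (Theorem 4.2).
2. We derive a logarithmic scaling law with its sharp constant, and show that pairwise preference models avoid the logarithm (Theorem 4.3).
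3. We determine the optimal error on the worst-served value, and show that DPO can fail on a value even when another reward learns them all (Section 4.3).

## 2 A Motivating Example

Consider three responses $A,B,C$ and three values. Candor decides between $A$ and $B$, caution between $B$ and $C$, and brevity between $C$ and $A$. A prompt about candor has a strong component in the estimated candor direction and accidental components in the other two. The three signs may suggest $A\succ B\succ C\succ A$.

A judge who is shown the pair $\{A,B\}$ consults only the candor direction. A reward has to break the cycle, which it can do here by ignoring the weakest component. If each response serves $m$ values, however, the strongest accidental component at a response is about $\sqrt{2\log m}$ standard deviations. The real signal must then be estimated well enough to exceed it.

The hypotheses of [1], which include $d\le5Q$ and $v\le1/(32\sqrt Q)$, hide this effect. By Gaussian concentration, they make each noise vector shorter than $0.15$ except with probability $e^{-3Q}$. Remove the shared component of the embeddings and keep just one example per value. If all $K+1$ noise vectors are this short, a test point has absolute inner product above $0.67$ with the example of its own value and below $0.33$ with the others. Following the best match therefore gives expected error at most $(K+1)e^{-3Q}$. In that regime, the noise assumption alone produces exponential decay in $Q$.

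**Open problem.** To see whether diversity requires data, we must let $Q$ vary independently of the noise and bound the error of every learner from below.

## 3 Preliminaries and Theoretical Setup

**Preference distribution.** We use the cluster model of [1]. Value $i\in[K]$ has a unit concept vector $c_i$ and two distinct responses $y_i^+,y_i^-$. Different values use different unordered pairs. Responses may be strings of any length. For $s\in\{+1,-1\}$, cluster $(i,s)$ prefers $y_i^s$ to $y_i^{-s}$ and has embeddings $\mathcal N(b+sc_i,v^2I)$, where $b$ is orthogonal to every $c_i$.

We treat $b$ and $v$ as known. The coordinate along $b$ is uninformative, so we delete it and write
$$x=sc_i+vz,\qquad z\sim\mathcal N(0,I_d).$$
The training set has $Q$ independent samples from each cluster. We write $Q=\infty$ when the learner is told the concept vectors. These vectors follow one of two models:

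- **(O)** They form a uniformly random orthonormal family. This is the model of [1] in an unknown basis. Put $\delta=K/d$.
- **(I)** They are independent and uniform on the sphere, so $K$ may exceed $d$. Put $\delta=0$.

**Response graph.** Let $G$ have the responses as vertices and the values as edges. Write $Z_y$ for the degree of response $y$, and set
$$m_i=\min\{Z_{y_i^+},Z_{y_i^-}\}.$$
The parameter $Z$ of [1] corresponds to the maximum degree.

**Reward margin.** A *reward* is a measurable real function $h(x,y)$. Put $r_i(x)=h(x,y_i^+)-h(x,y_i^-)$, so that a sample from cluster $(i,s)$ has margin $sr_i(x)$. DPO uses $h=\beta\log(\pi/\pi_{\rm ref})$ and applies the loss $\ell(r)=\log(1+e^{-r})$ to the margin. We assume that $\pi_{\rm ref}$ is positive on the responses in $G$. The margins of any reward are then those of some policy.

**Definition 3.1 (Population Risk).** The risk on value $i$ and the overall risk are
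$$\mathcal R_i=\frac12\sum_{s=\pm1}\mathbb P_z\big(sr_i(sc_i+vz)\le0\big),\qquad \mathcal R=\frac1K\sum_i\mathcal R_i .$$
A *reward learner* is any measurable, possibly randomized map from training sets to rewards. Expected risks average over the concept vectors, the training set and the learner's randomness.

**Signal strength.** The response pair of a training sample identifies its value. Averaging $sx$ over the samples of value $i$ gives
$$T_i=c_i+\nu\xi_i,\qquad \nu=v/\sqrt{2Q},$$
with independent standard Gaussian vectors $\xi_i$. Define the prototype $u_i=T_i/\|T_i\|$ and the score $t_i(x)=\langle u_i,x\rangle/v$. On cluster $(i,+)$, the score is approximately $\mathcal N(\lambda,1)$, where
$$\frac1{\lambda^2}=v^2+\frac{dv^4}{2Q}.\tag{1}$$

We assume throughout that
$$dv^4\ge1,\qquad\lambda\ge2.\tag{2}$$
The first condition says that one sample per cluster does not already give a strong signal. We write $\Phi$ for the standard normal distribution function and $C$ for absolute constants, and set
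$$\Psi(m)=\frac12\,\Phi\!\left(\frac{\log m}{\lambda}-\frac\lambda2\right),\qquad \varepsilon=\frac{\log\lambda}{\lambda}+\lambda\delta .$$

## 4 Theoretical Framework and Guarantees

### 4.1 Reward Margins of Unrestricted DPO

The empirical DPO loss does not constrain an unrestricted policy away from the training prompts. We therefore define *smoothed DPO*: replace cluster $(i,s)$ by the fitted distribution $\mathcal N(s\lambda vu_i,v^2I_d)$, and minimize the resulting DPO loss over all policies. For $Q=\infty$, this is ordinary population DPO.

At a point $x$, the fitted densities are proportional to $e^{s\lambda t_i(x)}$. Thus $h(x,\cdot)$ solves the convex problem
$$\min_h\ \sum_{j=1}^K g_j(r_j),\qquad g_j(r)=e^{\lambda t_j}\ell(r)+e^{-\lambda t_j}\ell(-r).\tag{3}$$
The following lemma, proved in Appendix A, describes the signs of the solution.

**Lemma 4.1.** *For each $i$ there is a function $F_i$ of $(t_j)_{j\ne i}$ such that every solution of (3) satisfies*
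$$\operatorname{sign}r_i=\operatorname{sign}\big(\sinh(\lambda t_i)-F_i\big).$$
*For either response $y$ of value $i$,*
$$|F_i|\le\sum_{j\ne i:\ j\text{ uses }y}e^{\lambda|t_j|}.$$

**Interpretation.** The other values affect the decision on value $i$ only by shifting a threshold. The shift depends on the whole graph, but it can be bounded at either endpoint. A value is therefore protected if just one of its responses is rare.

### 4.2 Theoretical Guarantees

Our main theorem shows that no learner does appreciably better on average than this local bound suggests. Its proof is in Appendices B and C.

**Theorem 4.2 (Optimal Generalization Error).** *Assume (2). In both (O) and (I), the following hold for every response graph.*

*(a) Every reward learner satisfies*
$$\mathbb E\mathcal R\ge\frac1K\sum_{i=1}^K\Psi(m_i)-C\varepsilon .$$

*(b) Smoothed DPO satisfies, for every $i$,*
$$\mathbb E\mathcal R_i\le\Psi(m_i)+C\frac{\log\lambda}{\lambda}.$$

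*(c) The pairwise model that is shown $(x,y_i^+,y_i^-)$ and decides by the sign of $t_i(x)$ has expected error at most $\Phi(-\lambda)+4v$.*

In model (O), rotation invariance makes (b) and (c) valid for each fixed orthonormal family. Parts (a) and (b) thus give the minimax risk to within $C\varepsilon$, including inside the transition. Solving for $Q$ gives the scaling law (Appendix D).

**Theorem 4.3 (Sharp Scaling Law).** *Consider a sequence of problems in which every response serves $m\to\infty$ values. Suppose that $dv^4\ge1$, $\delta\sqrt{\log m}\to0$ and $2v^2\log m\to\gamma<\infty$. If $\gamma<1$, fix $\eta\in(0,1)$ and put*
$$Q^*=\frac{dv^4\log m}{1-\gamma}.$$

*(a) If $Q\ge(1+\eta)Q^*$, smoothed DPO has $\mathbb E\mathcal R\to0$.*

*(b) If $Q\le(1-\eta)Q^*$, every reward learner has $\liminf\mathbb E\mathcal R\ge1/2$.*

*If $\gamma>1$, the conclusion of (b) holds for every $Q$, including $Q=\infty$. For every $\gamma$, the pairwise model has vanishing error whenever $Q/(dv^4)\to\infty$, however slowly.*

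**Practical implications of shared responses.** Suppose $\gamma<1$ and $dv^4\ll Q\ll dv^4\log m$. A scalar reward with vanishing error exists, by part (a) with $Q=\infty$. The available data also suffice to predict almost every test preference. Yet every learner that outputs a reward is asymptotically no better than a coin.

The cost depends on how responses are shared. If each value has one response of its own, then $m_i=1$ and the upper bound does not depend on $K$. The hardest case is the complete graph, where $\log m\sim\frac12\log K$ and
$$Q^*\sim\frac{dv^4\log K}{2\,(1-v^2\log K)} .$$
No graph is asymptotically harder. At most $2\sqrt K/a$ responses have degree at least $a\sqrt K$, so at most $2K/a^2$ values have $m_i\ge a\sqrt K$. Taking $a=\log K$ and applying Theorem 4.2(b) gives the claim. The $\Theta(\log K)$ law proposed in [1] thus holds for the worst response graph, until $v^2\log K$ approaches $1$.

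### 4.3 Extension to the Worst-Served Value

An average can conceal the loss of a single value. Let $\kappa$ be the *degeneracy* of $G$, the largest minimum degree of any subgraph. The next two results are proved in Appendix D.

**Theorem 4.4 (Optimal Worst-Value Error).** *Under (2),*
$$\Big|\inf_{\text{reward learners}}\ \max_i\mathbb E\mathcal R_i-\Psi(\kappa)\Big|\le C\varepsilon .$$
*A network with one hidden layer of $K$ units attains the upper bound.*

Let $B_n$ consist of two responses joined by value $0$, together with $n$ further responses that are each joined to both. Its degeneracy is $2$.

**Proposition 4.5 (DPO Can Lose a Learnable Value).** *Take $G=B_n$ in model (O), with $Q=\infty$, fixed $v\le1/2$ and $d\ge\max\{2n+1,v^{-4}\}$. Population DPO has $\mathcal R_0\to1/2$ as $n\to\infty$. For every $n$, another reward has $\max_i\mathcal R_i\le Cv\log(1/v)$.*

Equal data for every value therefore does not protect every value under DPO, even with unlimited data and model capacity.

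## 5 Related Works

**Theory of preference optimization.** The data model, the risk and the proposed logarithmic law come from Im and Li [1]. The closest results on scalar rewards are those of Dong, Yu and Poupart [3] and Wills et al. [4]. Under boundedness conditions, they bound excess logistic loss from below by cycle sums of the population log-odds. The latter also prove finite-sample upper bounds. Our lower bound is for the 0–1 risk of arbitrary learners, and it applies when the 0–1 approximation error vanishes.

Other recent work studies how comparison data govern Bradley–Terry estimation [5, 6] and the interpolation thresholds of linear heads [7]. Pairwise preference models have been advocated for their expressiveness [8]. Theorem 4.3 gives a statistical reason to use them even when a scalar reward is expressive enough.

**Ranking and high-dimensional inference.** Convex pairwise surrogates can be inconsistent for ranking [9], whereas here the logistic loss is asymptotically optimal on average for every graph. Reductions such as [10] turn pairwise classifiers into rankers at little cost, for losses defined on whole rankings. In our problem, the loss falls on one pair that the ranker does not see.

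Logarithmic separation conditions are known for classification with many Gaussian classes [11], and (1) is the classical signal strength of a plug-in discriminant [12]. Our threshold depends on $m_i$, which can be much smaller than the number of classes. The lower bound combines likelihood-ratio truncation from channel coding [13, 14] with the counting idea of Erdős and Moon [15] for random tournaments. The bound on acyclic orientations that we use is classical (see [16]).

## 6 Discussions

**Would another objective help?** Theorem 4.2(a) makes no assumption about training. It covers IPO, SLiC, explicit reward models and ranking by policy likelihood. Avoiding the logarithm requires a prediction that depends on the pair being compared.

**Is convergence necessary?** For Theorem 4.3(a), it is not. Run gradient flow on (3) from $h=0$. Let $S$ be the sum of $e^{\lambda|t_j|}$ over the fewer than $2m$ other values adjacent to $i$. Whenever $r_i\le0$, we have $\dot r_i\ge2\sinh(\lambda t_i)-S$. So $\sinh(\lambda t_i)>S$ implies $r_i>0$ at all positive times. Inequality (6) below and symmetry bound the expected error by $2\Psi(m)+C\log\lambda/\lambda$ at any such time.

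**Conclusion.** In the value-cluster model, ordering responses on one scale has a sample cost logarithmic in the number of values that share a response. Every reward learner pays this cost, and smoothed DPO pays asymptotically no more.

**Limitations.** Our upper bounds use fitted Gaussian clusters and nonlinear rewards. We do not claim that last-layer training on the raw samples attains them. Condition (2) describes noisier data than the hypotheses of [1], so neither upper bound contains the other. For exactly orthonormal concepts, sharpness requires $\lambda K=o(d)$. The lower bound assumes that the reward sees the prompt only through its embedding. Finally, the error term decays slowly, and we have not tested the predictions on language models.

## A Proof of Lemma 4.1

Each $g_j$ is smooth, strictly convex and tends to infinity in both directions. Differentiation gives
$$|g_j'|\le e^{\lambda|t_j|},\qquad g_j'(0)=-\sinh(\lambda t_j).$$
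As $h$ varies, $(r_j)_j$ ranges over a linear subspace, so (3) has a unique optimal vector $(r_j)_j$. Define
$$\varphi(a)=\min\Big\{\sum_{j\ne i}g_j(r_j):r_i=a\Big\}.$$
The minimum is attained, and $\varphi$ is finite, convex and independent of $t_i$.

Take $h$ attaining $\varphi(0)$, and change only $h(y)$ so that $r_i=a$. The sum over $j\ne i$ becomes a smooth function $\psi(a)$ with $\psi\ge\varphi$ and $\psi(0)=\varphi(0)$. Every subgradient of $\varphi$ at $0$ must therefore equal $\psi'(0)$. Hence $F_i:=\varphi'(0)=\psi'(0)$ exists. Only values using $y$ contribute to $\psi'(0)$, which gives the bound on $|F_i|$.

The optimal $r_i$ minimizes the strictly convex function $g_i+\varphi$. Its derivative at $0$ is $F_i-\sinh(\lambda t_i)$, which determines the sign of $r_i$. ∎

## B Proofs of Theorem 4.2(b) and (c)

Conditions (1) and (2) imply
$$\frac1{v\sqrt d}\le v\le\frac1\lambda,\qquad\frac{\lambda^2}{v^2}\le d,\qquad d\ge16 .$$
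If $\omega$ is uniform on the unit sphere of an $n$-dimensional subspace, comparison of even moments with those of a Gaussian gives
$$\mathbb Ee^{\langle a,\omega\rangle}\le e^{\|a\|^2/(2n)}.\tag{4}$$
Let $P_{i,s}$ be the joint law of the concept vectors, the training data and a test point from cluster $(i,s)$.

**Lemma B.1.** *Let $d/2\le k\le d$, let $c\in\mathbb R^k$ be a unit vector, and let $T=c+\nu\xi$ with $\xi\sim\mathcal N(0,I_k)$. Then $\mu=\langle c,T\rangle/(v\|T\|)$ satisfies*
$$\mathbb E|\mu-\lambda|\le4v+\lambda(d-k)/d .$$

**Proof.** Put $\alpha=v\mu\in[-1,1]$ and $\rho=(1+k\nu^2)^{-1/2}$. Then
$$\alpha-\rho=\alpha(1-\rho\|T\|)+\rho\nu\langle c,\xi\rangle .$$
We have $\mathbb E\|T\|^2=\rho^{-2}$ and $\operatorname{Var}\|T\|^2=4\nu^2+2k\nu^4\le2\rho^{-4}/k$. Hence
$$\mathbb E\big|1-\rho\|T\|\big|\le\mathbb E\big|1-\rho^2\|T\|^2\big|\le\sqrt{2/k}.$$
Since $\rho\nu\le1/\sqrt k$, it follows that $\mathbb E|\mu-\rho/v|\le4/(v\sqrt d)\le4v$. Finally, $\lambda v=(1+d\nu^2)^{-1/2}$ and $k\ge d/2$ give
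$$\lambda\le\rho/v\le\lambda\sqrt{d/k}\le\lambda\big(1+(d-k)/d\big).\qquad∎$$

Under $P_{i,+}$ we have $t_i=\mu+\zeta$, where $\mu$ is as in Lemma B.1 with $k=d$ and $\zeta$ is an independent standard normal. Since $\Phi$ is 1-Lipschitz,
$$P_{i,+}(t_i\le a)\le\Phi(a-\lambda)+4v\qquad\text{for all }a.\tag{5}$$
Negating $c_i$ and $T_i$ while keeping $x$ fixed exchanges the laws of $((c_j)_j,(T_j)_j,x)$ under $P_{i,+}$ and $P_{i,-}$. It negates $t_i$ and fixes the other scores. Thus (5) with $a=0$ proves part (c).

**Lemma B.2.** *Let $m\ge1$, let $N\subseteq[K]\setminus\{i\}$ have at most $2m$ elements, and put $S=\sum_{j\in N}e^{\lambda|t_j|}$. Then*
$$P_{i,+}\big(\sinh(\lambda t_i)\le S\big)\le2\Psi(m)+C\frac{\log\lambda}\lambda .\tag{6}$$
*Suppose also that $\operatorname{sign}r_i=\operatorname{sign}(\sinh(\lambda t_i)-F)$, where $F$ is a function of $(t_j)_{j\ne i}$ with $|F|\le S$. Then $\mathbb E\mathcal R_i\le\Psi(m)+C\log\lambda/\lambda$.*

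**Proof.** Work under $P_{i,+}$. For $j\ne i$,
$$t_j=\langle u_j,c_i\rangle/v+\langle u_j,z\rangle .$$
Given $(c_j,T_j)$, the vector $c_i$ is uniform on the unit sphere of a subspace of dimension at least $d-1$. By (4),
$$\mathbb Ee^{\pm\lambda t_j}\le\exp\Big(\frac{\lambda^2}2+\frac{\lambda^2}{2v^2(d-1)}\Big)\le e^{\lambda^2/2+1}.$$
So $\mathbb ES\le11me^{\lambda^2/2}$. By Markov's inequality, with probability at least $1-1/\lambda$,
$$\operatorname{arsinh}S\le\log(1+2S)\le\lambda^2/2+\log(23\lambda m).$$
Applying (5) with $a=\lambda/2+\log(23\lambda m)/\lambda$ proves (6).

Now put $\theta=\lambda^{-1}\operatorname{arsinh}F$. The symmetry above fixes $\theta$, so
$$\begin{aligned}2\,\mathbb E\mathcal R_i&=P_{i,+}(t_i\le\theta)+P_{i,+}(t_i\le-\theta)\\&=P_{i,+}(t_i\le|\theta|)+P_{i,+}(t_i\le-|\theta|).\end{aligned}\tag{7}$$
In the last line, the first term is bounded by (6). The second is at most $P_{i,+}(t_i\le0)\le5/\lambda$. ∎

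Part (b) follows from Lemma B.2 and Lemma 4.1, applied at the response of smaller degree. ∎

## C Proof of Theorem 4.2(a)

We may assume $\lambda\delta\le1$, since otherwise the bound is trivial. In particular, $\delta\le1/2$.

The deviations of the signed training samples from their means $T=(T_j)_j$ are independent of the concept vectors, of $T$ and of the test point. We regard them as part of the learner's randomness.

Let $P_0$ be the law under which the concept vectors and training data are unchanged, but $x\sim\mathcal N(0,v^2I_d)$ is independent of them. The likelihood ratio of $(T,x)$ under $P_{i,s}$ relative to $P_0$ is
$$L_{i,s}=\mathbb E_0\Big[\exp\Big(\frac{s\langle c_i,x\rangle}{v^2}-\frac1{2v^2}\Big)\,\Big|\,T,x\Big].$$
Negating $(c_i,T_i)$ preserves $P_0$, exchanges $L_{i,+}$ with $L_{i,-}$, and fixes $L_{j,\pm}$ for $j\ne i$.

We first bound the evidence that a test point provides for its own cluster.

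**Lemma C.1.** *For every $M>0$,*
$$P_{i,+}(L_{i,+}>M)\le\Phi\Big(\frac\lambda2-\frac{\log M}\lambda\Big)+C\varepsilon .$$

**Proof.** Let $V$ be the orthogonal complement of $\{c_j:j\ne i\}$ in model (O), and let $V=\mathbb R^d$ in model (I). Its dimension $k$ satisfies $k-1\ge d/2$ and $(d-k)/d\le\delta$. Let $u$ be the normalized projection of $T_i$ onto $V$. Put $\alpha=\langle c_i,u\rangle$ and $a=\sqrt{1-\alpha^2}$.

Let $\mathcal F$ be generated by $T$, $(c_j)_{j\ne i}$ and $\alpha$. Given the other concept vectors, $c_i$ is uniform on the unit sphere of $V$, and the likelihood of $T_i$ depends on $c_i$ only through $\alpha$. Conditionally on $\mathcal F$, therefore,
$$c_i=\alpha u+a\omega,$$
with $\omega$ uniform on the unit sphere of $V\cap u^\perp$. For $Q=\infty$, this holds with $a=0$.

The likelihood ratio of $x$ given $\mathcal F$ is
$$L^*=\exp\Big(\frac{\alpha\langle u,x\rangle}{v^2}-\frac{\alpha^2}{2v^2}\Big)\Lambda,\qquad\Lambda=\mathbb E_{\omega'}\exp\Big(\frac{a\langle\omega',x\rangle}{v^2}-\frac{a^2}{2v^2}\Big),$$
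where $\omega'$ is a conditionally independent copy of $\omega$. Under $P_{i,+}$, substitute $x=\alpha u+a\omega+vz$ and integrate over $z$. By (4),
$$\mathbb E[\Lambda\mid\mathcal F]=\mathbb E_{\omega,\omega'}e^{a^2\langle\omega,\omega'\rangle/v^2}\le e^{1/(2(k-1)v^4)}\le e .$$
Also $\log(L^*/\Lambda)=\mu^2/2+\mu\zeta$, where $\mu=\alpha/v$ and $\zeta=\langle u,z\rangle$ is a standard normal independent of $\mu$.

Since $P_0(L_{i,+}>M)\le1/M$, a change of measure gives
$$P_{i,+}(L_{i,+}>M,\ L^*\le M/\lambda)\le1/\lambda .$$
Markov's inequality gives $P_{i,+}(\Lambda>\lambda)\le e/\lambda$. With $A=\log M-2\log\lambda$, we obtain
$$P_{i,+}(L_{i,+}>M)\le\frac{1+e}\lambda+\mathbb P\big(\mu^2/2+\mu\zeta>A\big).$$

Given $\mu\ge1$, the last event has probability $f(\mu)=\Phi(w)$, where $w=\mu/2-A/\mu$. On this range,
$$|f'(\mu)|=\Phi'(w)\,|1-w/\mu|\le1.$$
If $\mu<1$, then $|\mu-\lambda|\ge1$. In both cases the conditional probability is at most $f(\lambda)+|\mu-\lambda|$. Lemma B.1, applied in $V$, gives $\mathbb E|\mu-\lambda|\le C\varepsilon$. Replacing $A$ by $\log M$ changes $f(\lambda)$ by at most $2\log\lambda/\lambda$. ∎

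We next show that an ordering of the responses can make almost no use of weak evidence. Theorem 4.2(a) is the case $H=[K]$ of the following lemma.

**Lemma C.2.** *Let $H$ be a set of $n\ge1$ values, and let $m_i^H$ be the smaller endpoint degree of $i$ in the subgraph that they form. Every reward learner, trained on all $K$ values, satisfies*
$$\sum_{i\in H}\mathbb E\mathcal R_i\ge\sum_{i\in H}\Psi(m_i^H)-Cn\varepsilon .$$

**Proof.** Order the responses by $h(x,\cdot)$, breaking ties by a fixed order. Let $o_i=1$ if $y_i^+$ is above $y_i^-$, and let $o_i=-1$ otherwise. The signs $(o_i)$ describe an acyclic orientation. Since ties count as errors,
$$1-2\,\mathbb E\mathcal R_i\le\tfrac12\mathbb E_0\big[o_i(L_{i,+}-L_{i,-})\big].$$

Set
$$J=\lceil\lambda^2\rceil,\qquad p_i=\min\{\lfloor\log m_i^H\rfloor,J\},\qquad M_i=e^{p_i}/\lambda^6,$$
$$X_i=\tfrac12\big(\min\{L_{i,+},M_i\}-\min\{L_{i,-},M_i\}\big).$$
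We have $\mathbb E_0(L_{i,s}-M_i)_+\le P_{i,s}(L_{i,s}>M_i)$, and the right side does not depend on $s$. Therefore
$$1-2\,\mathbb E\mathcal R_i\le P_{i,+}(L_{i,+}>M_i)+\mathbb E_0[o_iX_i].\tag{8}$$

*Strong evidence.* By Lemma C.1, the first term of (8) is at most $\Phi(\lambda/2-p_i/\lambda)+C\varepsilon$. If $p_i<J$, then $p_i\ge\log m_i^H-1$. If $p_i=J$, then $\Phi(\lambda/2-p_i/\lambda)\le\Phi(-\lambda/2)\le2/\lambda$. In either case,
$$P_{i,+}(L_{i,+}>M_i)\le1-2\Psi(m_i^H)+C\varepsilon .\tag{9}$$

*Counting orientations.* Suppose $H_p=\{i\in H:p_i=p\}$ is nonempty, and let $\mathcal A_p$ be its set of acyclic orientations. An acyclic orientation is determined by its out-degrees. Indeed, if two orientations have the same out-degrees, the edges on which they differ have equal in-degree and out-degree at every vertex. If there are any such edges, they contain a directed cycle. Hence
$$|\mathcal A_p|\le\prod_y\big(1+\deg_{H_p}y\big).$$
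Every endpoint of $H_p$ has degree at least $e^p$ in $H$, so there are $q\le2ne^{-p}$ such endpoints. By concavity of the logarithm and monotonicity of $q\mapsto q\log(1+2n/q)$,
$$\log|\mathcal A_p|\le q\log(1+2n/q)\le2ne^{-p}(p+1).$$

*Weak evidence.* Since $\mathbb E_0L_{i,s}=1$, we have $\mathbb E_0X_i^2\le M_i/2$. By the symmetry of $P_0$, the vector $(X_i)$ has the same law as $(\chi_iX_i)$, where the $\chi_i$ are fresh independent uniform signs.

Massart's lemma [17] states that, for a finite set $\mathcal A$ of sign vectors and a fixed vector $a$,
$$\mathbb E\max_{o\in\mathcal A}\sum_io_i\chi_ia_i\le\|a\|_2\sqrt{2\log|\mathcal A|}.$$
Apply it conditionally on $(X_i)$ and use Jensen's inequality:
$$\mathbb E_0\max_{o\in\mathcal A_p}\sum_{i\in H_p}o_iX_i\le\lambda^{-3}\sqrt{2n(p+1)|H_p|}.$$
Summing over $0\le p\le J$ by Cauchy–Schwarz gives
$$\sum_{i\in H}\mathbb E_0[o_iX_i]\le\frac{n\sqrt{(J+1)(J+2)}}{\lambda^3}\le\frac{2n}\lambda .$$
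Together with (8) and (9), this proves the lemma. ∎

## D Proofs of Theorem 4.3, Theorem 4.4 and Proposition 4.5

**Proof of Theorem 4.3.** By (1),
$$D:=\frac{2\log m}{\lambda^2}=2v^2\log m+\frac{dv^4\log m}Q,\qquad\Psi(m)=\tfrac12\Phi\big(\tfrac\lambda2(D-1)\big).$$
In (a), $\limsup D\le\gamma+(1-\gamma)/(1+\eta)<1$. Thus $\lambda\to\infty$ and $\Psi(m)\to0$, and Theorem 4.2(b) applies.

In (b), a learner can discard data, so it suffices to take $Q=\lfloor(1-\eta)Q^*\rfloor$. Since $Q^*\ge\log m\to\infty$, we have $D\to\gamma+(1-\gamma)/(1-\eta)>1$. Hence $\lambda$ has order $\sqrt{\log m}$, so $\varepsilon\to0$ and $\Psi(m)\to1/2$. Theorem 4.2(a) applies.

If $\gamma>1$, use the same argument with $Q=\infty$, for which $D\to\gamma$. A learner who knows the concept vectors can simulate any finite sample. Finally, $v\to0$, so $Q/(dv^4)\to\infty$ implies $\lambda\to\infty$. Theorem 4.2(c) then gives the claim about the pairwise model. ∎

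**Proof of Theorem 4.4.** For the lower bound, apply Lemma C.2 to a subgraph of minimum degree $\kappa$, and note that $\Psi$ is increasing.

For the upper bound, repeatedly delete a vertex of current degree at most $\kappa$, and assign each edge to the endpoint deleted first. Each response receives at most $\kappa$ values. Define
$$h(x,y)=\sum_{j\text{ assigned to }y}\big(\mathbf 1\{y=y_j^+\}-\mathbf 1\{y=y_j^-\}\big)\sinh(\lambda t_j(x)).$$
Then $r_i=\sinh(\lambda t_i)-F$, where $F$ is a signed sum of at most $2\kappa$ terms $\sinh(\lambda t_j)$ with distinct $j\ne i$. Apply Lemma B.2 with $m=\kappa$. ∎

**Proof of Proposition 4.5.** Here $\lambda=1/v$. The reward just constructed, with $\kappa=2$, gives the second claim.

Exchanging the labels of a value's responses and negating its concept vector leaves the problem unchanged. We may therefore orient each of the $n$ two-edge paths from $y_0^+$ to $y_0^-$. For $i=0$, the function $\varphi$ of Appendix A splits as $\sum_{p=1}^n\varphi_p$. If path $p$ consists of values $j$ and $j'$, then
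$$\varphi_p(a)=\min_r\big[g_j(r)+g_{j'}(a-r)\big].$$
As in Appendix A, $\varphi_p$ is convex and differentiable at $0$, with $|\varphi_p'(0)|\le e^{\lambda|t_j|}$. The unique minimizer of $g_j$ is $2\lambda t_j$, so that of $\varphi_p$ is $2\lambda(t_j+t_{j'})$. Thus $\varphi_p'(0)\ne0$ unless $t_j+t_{j'}=0$. Negating both scores negates $\varphi_p'(0)$.

Under $P_{0,+}$, the scores $t_j$ with $j\ne0$ are independent standard normals. So $F_0=\sum_p\varphi_p'(0)$ is a sum of independent, identically distributed symmetric variables whose variance is finite, positive and independent of $n$. By the central limit theorem, $|F_0|\to\infty$ in probability, and the same holds for $|\theta|$ in (7). Since $t_0\sim\mathcal N(\lambda,1)$, the two terms in the last line of (7) tend to $1$ and $0$. The risk does not depend on the orthonormal family, so $\mathcal R_0\to1/2$. ∎
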